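\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\prox}{prox}

\title{Optimal velocity rates for second order proximal-gradient dynamical systems with a semi-algebraic objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the second order proximal-gradient system of Bo\c t, Csetnek and L\'aszl\'o under their standing assumptions. For a trajectory converging to a point with \L{}ojasiewicz exponent $\theta\in(\frac12,1)$, they bounded the velocity by $O(t^{-(1-\theta)/(2\theta-1)})$. An energy estimate improves this to $O(t^{-1/(4\theta-2)})$. For every rational $\theta$ in this range we construct a semi-algebraic objective on $\R^3$, split into a convex and a smooth summand, for which the improved rate is attained along a sequence of times, from an open set of initial data. If both summands are semi-algebraic, however, each such trajectory has velocity $O(t^{-\theta/(2\theta-1)})$, and this is optimal too. The second rate follows from an approximation of the trajectory, to any polynomial order, by curves with coordinates in a Hardy field.

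\section{Introduction}

Consider the minimization of $F=f+g$, where $f:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $g:\R^n\to\R$ has a $\beta$-Lipschitz gradient but need not be convex. Bo\c t, Csetnek and L\'aszl\'o \cite{BCL} attached to this problem the system
\begin{equation}\label{sys}
\ddot x(t)+\gamma\dot x(t)+x(t)=\prox_{\lambda f}\big(x(t)-\lambda\nabla g(x(t))\big),\qquad x(0)=u_0,\quad \dot x(0)=v_0,
\end{equation}
with $\gamma,\lambda>0$. Under the assumptions recalled in Section \ref{sec2}, they proved that bounded trajectories converge whenever the sum $F$ is semi-algebraic. If $F$ has \L{}ojasiewicz exponent $\theta\in(\frac12,1)$ at the limit $\bar x$, their rates read
\begin{equation}\label{old}
\|x(t)-\bar x\|=O\big(t^{-\frac{1-\theta}{2\theta-1}}\big),\qquad \|\dot x(t)\|=O\big(t^{-\frac{1-\theta}{2\theta-1}}\big).
\end{equation}

For $f=0$, system \eqref{sys} is the heavy ball equation. Its analysis through the \L{}ojasiewicz inequality goes back to Haraux and Jendoubi \cite{HJ}. It was extended to definable potentials in \cite{BBJ} and to variable damping in \cite{BCL2,La}.

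Formal differentiation of the first estimate in \eqref{old} suggests the velocity exponent $\theta/(2\theta-1)$. To justify such a differentiation one has to exclude oscillations. For analytic gradient flows, Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved Thom's conjecture that the secants converge. The recent preprints \cite{NO1,NO2} present proofs of full non-oscillation for gradient trajectories of analytic and of definable potentials. These are the closest results known to us. They do not apply to \eqref{sys}, which is not a gradient flow and includes the damped harmonic oscillator.

We determine how far the second estimate in \eqref{old} can be improved. Under the same assumptions, Theorems \ref{rates} and \ref{example} give the following answer.
\begin{itemize}
\item One always has $\|\dot x(t)\|=O(t^{-1/(4\theta-2)})$. For rational $\theta$ this cannot be improved, even if $F$ is semi-algebraic with a Lipschitz gradient.
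\item If $f$ and $g$ are both semi-algebraic, then $\|\dot x(t)\|=O(t^{-\theta/(2\theta-1)})$, with a constant depending on the trajectory. For rational $\theta$ this cannot be improved either.
\end{itemize}
As $\theta\to1$, the exponent in \eqref{old} tends to $0$, while these two tend to $\frac12$ and $1$. Both are realized by one objective, split in two ways. So the worst-case velocity rate depends on the splitting, although the estimates \eqref{old} depend only on the sum.

The first upper bound is routine, and its counterpart for gradient methods is known \cite{Ta}. The work lies in the example and in the second upper bound. For the latter we show that a trajectory converges in every moving frame, built from Hardy field germs of polynomial scale, in which it is bounded. This uses the talweg method of Kurdyka \cite{Ku} and a selection argument in the spirit of \cite{DD}. To find enough frames, we show that every continuous function of polynomial growth is asymptotically touched from above by a Hardy field germ. That step rests on theorems of Aschenbrenner, van den Dries and van der Hoeven \cite{ADH,ADH2}. Its use of iterated logarithmic derivatives and patching is inspired by their work \cite{ADH3} and by Sj\"odin \cite{Sj}.

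\section{Preliminaries}\label{sec2}

Throughout, $F$ is bounded from below and the parameters satisfy the conditions of \cite{BCL}:
\begin{equation}\label{cond}
\begin{gathered}
A=-\frac{\gamma}{2\lambda}+\frac\beta2(L^2+2\gamma^2+1)<0,\qquad
B=-\frac{\gamma}{2\lambda L^2}+\frac\beta2(L^2+\gamma^2+1)<0,\\
C=-\frac{2L^2+1}{(L^2+1)^2}\gamma^2+3\beta\gamma\lambda-1<0.
\end{gathered}
\end{equation}
Here $L>2$, and $L^2$ is the smaller of the numbers
\[
\max\{(\gamma+1)^2,(\gamma+2)((1+\lambda\beta)^2+1)\},\qquad
\max\{(\gamma+1)^2+\gamma\lambda\beta,(2+\lambda\beta)^2+\gamma(2+\lambda\beta)\}.
\]
A trajectory is a global $C^2$ solution of \eqref{sys}.

We say that $F$ has \emph{\L{}ojasiewicz exponent} $\theta$ at a critical point $\bar x$ if, for some $K>0$, one has $|F(u)-F(\bar x)|^\theta\le K\|u^*\|$ for all $u$ near $\bar x$ and all $u^*\in\partial f(u)+\nabla g(u)$. In \cite{BCL} this property is imposed, at $(\bar x,\bar x,0)$, on
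\[
H(u,v,w)=F(u)+\frac1{2\lambda}\|u-v\|^2-\frac C{2\lambda}\|w\|^2.
\]
For $\theta\ge\frac12$ the two requirements are equivalent, because the subgradient of $H$ associated with $u^*$ has norm comparable to $\|u^*\|+\|u-v\|+\|w\|$.

\begin{lemma}[{\cite[Sections 3--5]{BCL}}]\label{source}
For a trajectory $x$, put $R=(\|\dot x\|^2+\|\ddot x\|^2)^{1/2}$ and $\cE=H\big(\ddot x+\gamma\dot x+x,\,x+\frac{\gamma}{L^2+1}\dot x,\,\dot x\big)$.
\begin{itemize}
\item[(a)] $R$ and $\cE$ are locally absolutely continuous, with $|\dot R|\le LR$ and $\dot\cE\le\max(A,B)R^2$ almost everywhere.
\item[(b)] If $F$ is semi-algebraic and $x$ is bounded, then $x$ converges to a critical point.
\item[(c)] If $x(t)\to\bar x$ and $F$ has exponent $\theta\in(\frac12,1)$ at $\bar x$, then $\cE\to F(\bar x)$, $(\cE-F(\bar x))^\theta=O(R)$, and \eqref{old} holds.
\end{itemize}
\end{lemma}

A \emph{Hardy field} is a field of germs at $+\infty$ of real $C^\infty$ functions that is closed under differentiation; see \cite{Ro}. Its elements are eventually monotone, so a bounded element has an integrable derivative. Integrability always refers to a neighborhood of $+\infty$. By l'H\^opital's rule, an element $h=O(t^{-s})$ with $s>0$ satisfies $\dot h=O(t^{-s-1})$.

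Every Hardy field lies in a maximal one, and $\cH$ always denotes a maximal Hardy field. It contains $\R(t)$, is real closed, and is closed under exponentials, logarithms and primitives. We write $\cO$ for the set of its bounded elements.

A \emph{cut} is a partition of $\cH$ into a nonempty lower side and a nonempty upper side. It is a \emph{gap} if the sides are invariant under the addition of elements of $\cO$. An \emph{interval around} a cut has one endpoint on each side. A function lies in $[a,b]$ at time $t$ if its value belongs to $[a(t),b(t)]$.

A cut is \emph{regular} if for every $\alpha\in\cH$ there is $h\in\cH$ such that $\alpha+h$ and $\alpha+2h$ are on different sides. If this fails for some $\alpha$, then one side equals $\{h:\sigma(h-\alpha)>G\}$ for a sign $\sigma$ and a convex additive subgroup $G$ of $\cH$. We then call the cut the \emph{edge} $(\alpha,\sigma,G)$. For a gap, $G\supseteq\cO$.

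\begin{lemma}[\cite{ADH,ADH2}]\label{adh}
Let a regular cut and finitely many nonzero differential polynomials $Q$ over $\cH$ be given. There are an interval $[a,b]$ around the cut and $\tau\in\cH$ with $\tau\to+\infty$ such that, for each $Q$, one has $Q(a)\ne0$ and
\[
Q\big(a+(b-a)S\big)=Q(a)\Big(1+\widetilde Q\Big(S,\frac{dS}{d\tau},\frac{d^2S}{d\tau^2},\dots\Big)\Big),
\]
where $\widetilde Q$ is a polynomial whose coefficients belong to $\cH$ and tend to $0$.
\end{lemma}

\begin{proof}
We translate from the terminology of \cite{ADH}. By \cite{ADH2}, $\cH$ is $\omega$-free and newtonian. Hence it has no proper immediate differentially algebraic asymptotic extension \cite[Theorem 14.0.2]{ADH}. Let $\mathfrak l$ realize the cut in an elementary extension. By regularity, each $\mathfrak l-\alpha$ with $\alpha\in\cH$ has the valuation of an element of $\cH$, and these valuations have no maximum.

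By \cite[Section 11.4]{ADH}, a nonzero differential polynomial vanishing at $(\cH,\mathfrak l)$ would produce an extension of the excluded kind. So the product $P$ of the given polynomials does not vanish there. This gives $\alpha,\mathfrak m\in\cH$ with $|\mathfrak l-\alpha|<\mathfrak m$ such that $P(\alpha+\mathfrak mS)$ has Newton degree $0$. That is, for a suitable derivation $d/d\tau$ with $\tau\to+\infty$, its constant term dominates all its other coefficients. The same then holds for each factor. Take $[a,b]=[\alpha-\mathfrak m,\alpha+\mathfrak m]$.
\end{proof}

A set of pairs $(t,\zeta)$ is \emph{$\cH$-semi-algebraic} if for large $t$ it is described by a semi-algebraic condition on $\zeta$ and on the values at $t$ of finitely many elements of $\cH$. Functions are treated through their graphs. Since $\cH$ is real closed, an $\cH$-semi-algebraic function of $t$ alone has its germ in $\cH$. Quantifier elimination, definable choice and $C^1$ cell decomposition \cite{vdD} apply to these objects, because a tuple from $\cH$ eventually stays in one cell of any finite semi-algebraic partition.

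\section{Hardy majorants of continuous functions}

The following result is independent of \eqref{sys}. It will supply the moving frames.

\begin{proposition}\label{touch}
Let $\cK$ be a countable Hardy field and let $y:[1,+\infty)\to\R$ be continuous, with $y=O(t^N)$ for some $N$. Then some Hardy field containing $\cK$ has an element $Z$ with $\limsup_{t\to+\infty}(y(t)-Z(t))=0$.
\end{proposition}

\begin{proof}
Fix $\cH\supseteq\cK$. We may assume that $\limsup(y-h)=\pm\infty$ for every $h\in\cH$. The value $+\infty$ then defines the lower side, and $-\infty$ the upper side, of a gap $\cC_0$.

We construct a smooth $Z\ge y$ that equals $y$ at arbitrarily large times, such that $P(e^Z)$ eventually has no zeros for each nonzero differential polynomial $P$ over $\cK$. Then $e^Z$ generates a Hardy field over $\cK$, and any maximal extension of that field contains $Z$.

\smallskip
\emph{Step 1: a chain of gaps.} Suppose that $\cC_i$ is defined. We stop if it is regular, or if it is an edge $(\alpha_i,\sigma_i,G_i)$ with $\exp(G_i)\subseteq G_i\ne\cO$. For any other edge, let $\cC_{i+1}$ be the gap with lower side $\{h:\int e^h\in G_i\}$.

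If $G_i=\cO$, then $\cC_{i+1}$ is regular. Indeed, given $\alpha$, let $u=\int_t^\infty e^\alpha$ if this is finite, and let $u$ be a positive primitive of $e^\alpha$ otherwise. Exactly one of $e^\alpha u^{-2/3}$ and $e^\alpha u^{-4/3}$ is integrable.

If $\cC_{i+1}$ is an edge, then $G_{i+1}\subsetneq G_i$. Indeed, $G_i\neq\cO$, so there is $h\in G_i$ with $e^h\notin G_i$. The germs $\log\dot h$ and $h+\log\dot h$ are on different sides of $\cC_{i+1}$, whence $h\notin G_{i+1}$. Convex subgroups are totally ordered by inclusion.

We generate $Z=Z_0$ from a \emph{control} $V$ through
\begin{equation}\label{chain}
u_i=\sigma_i(Z_i-\alpha_i),\qquad \dot u_i=e^{Z_{i+1}}\qquad(0\le i<\ell).
\end{equation}
The last link, and a cut $\cD$ for the control, are defined by cases.
\begin{itemize}
\item[(I)] The chain is infinite. Then $\ell$ is a large integer, $Z_\ell=V$ and $\cD=\cC_\ell$.
\item[(II)] It stops at a regular $\cC_\ell$. Then $\dot Z_\ell=V$, and $\cD$ is the regular cut obtained by differentiating the two sides of $\cC_\ell$.
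\item[(III)] It stops at an edge $\cC_\ell$. Then $u_\ell=\sigma_\ell(Z_\ell-\alpha_\ell)=\exp_m(V)$, an $m$-fold exponential with $m$ large, and $\cD$ is the edge $(0,+1,G_\ell)$.
\end{itemize}
If the germ of $V$ is in $\cH$, so are those of the $Z_i$. The side of $V$ then determines their sides, whatever the constants of integration. Call \emph{safe} the sides that lead to the upper side of $\cC_0$. For fixed initial values, $Z_0$ increases when $V$, or one of the $Z_i$, is moved in the direction of its safe side.

\smallskip
\emph{Step 2: keeping a differential polynomial away from zero.} Fix $P\ne0$ of order at most $r$, where $r\ge1$. Take $\ell>r$ and $\tau=t$ in case (I). In case (III) take $m\ge r+2$ and $\tau\in G_\ell$ with $\tau\to+\infty$, and put $u_{\ell+j+1}=\log u_{\ell+j}'$ for $0\le j<r$. Primes denote derivatives with respect to $\tau$.

Repeated use of \eqref{chain} expresses $P(e^{Z_0})$ as a finite sum, over distinct integer vectors $\mathbf k$, of terms
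\[
q_{\mathbf k}\exp\Big(\sum_i k_iu_i\Big)\ \text{ in (I) and (III)},\qquad
Q_{\mathbf k}(V)\exp\Big(\sum_{i<\ell}k_iu_i+k_\ell Z_\ell\Big)\ \text{ in (II)}.
\]
Here $q_{\mathbf k}\in\cH\setminus\{0\}$, and the $Q_{\mathbf k}$ are nonzero differential polynomials over $\cH$. The sum is not empty, since passing from derivatives to logarithmic derivatives is a birational substitution. In case (II) take $a,b,\tau$ from Lemma \ref{adh}, applied to $\cD$ and the $Q_{\mathbf k}$.

Let $J$ be an interval around $\cD$, with $J\subseteq[a,b]$ in (II) and $\min J\ge\tau^2$ in (III). Call $V$ \emph{$M$-admissible} if it lies in $J$ and, in addition,
\begin{itemize}
\item in (II), the first $r$ derivatives of $(V-a)/(b-a)$ with respect to $\tau$ are bounded by $M$;
\item in (III), $V'\ge1$ and $|V^{(j)}|\le V^M$ for $1\le j\le r$.
\end{itemize}
For each $Z_i$ obtained by integration, let $I_i$ be an interval around $\cC_i$. We claim that, if all intervals are small enough, then for every $M$ there is a time beyond which
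\begin{equation}\label{nonzero}
V\text{ is $M$-admissible and }Z_i\in I_i\text{ for all }i\quad\Longrightarrow\quad P(e^{Z_0})\ne0.
\end{equation}

In (II), Lemma \ref{adh} gives $Q_{\mathbf k}(V)=Q_{\mathbf k}(a)(1+o(1))$, uniformly in $V$. In (III), put $E_j=\exp_j(V)$. Then $u_{\ell+j}=E_{m-j}+\rho_j$, where $\rho_j$ and its first $r-j$ derivatives are bounded by a power of $E_{m-j-1}$. This follows by induction from $\rho_0=0$ and
\[
\rho_{j+1}=\log E_{m-j-1}'+\log\Big(1+\frac{\rho_j'}{E_{m-j}E'_{m-j-1}}\Big),\qquad
\log E_i'=E_{i-1}+\dots+E_0+\log V'.
\]
Indeed, the fraction and its relevant derivatives are bounded by a power of $E_{m-j-1}$ divided by $E_{m-j}$, and so tend to $0$. In particular the $u_{\ell+j}$ are well defined, and $u_{\ell+j}\sim E_{m-j}$.

Using this and $G_{i+1}\subsetneq G_i$, we can shrink the intervals so that, for large times, the $u_i$ in the sum are as large as we wish and the ratios $u_{i+1}/u_i$ are as small as we wish. For any given $h\in\cH$ we can also make $|h|/u_i$ as small or as large as we wish, according as $h$ does or does not belong to the corresponding group. For $i\ge\ell$ in (III), that group is $G_\ell$.

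The logarithm of the absolute ratio of two terms of the sum is $h+\sum k_iu_i+o(1)$, with $h\in\cH$, and with an extra summand $k_\ell Z_\ell$ in (II). Not all the $k_i$ vanish. If $k_\ell\ne0$ in (II), regularity lets us confine $h+k_\ell Z_\ell$ between $h_1$ and $2h_1$ for some $h_1\in\cH\setminus\cO$. In all cases, either this quantity (respectively $h$) or the first $u_i$ that occurs dominates the rest and is large. So one term of the sum exceeds all the others together, which proves \eqref{nonzero}.

Finally we shrink $I_0,I_1,\dots,J$ further, in this order, to obtain the following property.
\begin{itemize}
\item[($*$)] While the function driving $Z_i$ lies in its interval, the derivatives of $Z_i-\min I_i$ and $\max I_i-Z_i$ are bounded below by positive elements of $\cH$. These elements are not integrable, except for the lower constraint on $u_i$ when $G_i=\cO$. That constraint has the form $u_i\ge\mathrm{const}$.
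\end{itemize}
This is possible because, apart from the exception, each endpoint can be moved towards the gap by an unbounded germ without crossing it. By ($*$), the $Z_i$ cannot leave their intervals at large times as long as $V\in J$.

\smallskip
\emph{Step 3: switching the control.} Let $h\ne h^*$ be germs of $\cH$ in $J$, with $|h-h^*|\ge3$ in (III). There is $M$ such that, for every large $T$, there are smooth $M$-admissible controls $V_d$ on $[T,+\infty)$, $d\in[0,\infty]$, with these properties:
\begin{itemize}
\item they lie between $h$ and $h^*$ and equal $h$ near $T$;
\item they depend on $d$ monotonically and continuously, locally uniformly in time;
\item $V_0=h$, $V_d=h$ eventually for $d<\infty$, and $V_\infty=h^*$ eventually.
\end{itemize}
Put $s=\tau-\tau(T)$. In (I) and (II), take $V_d=h+(h^*-h)\chi(s)\chi(d-s)$, where $\chi$ is smooth and nondecreasing, vanishes on $(-\infty,1]$ and equals $1$ on $[2,+\infty)$. It is admissible because the $\tau$-derivatives of bounded elements of $\cH$ tend to $0$.

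In (III), let $\Pi_d=1/(d-s)$ for $s<d$ and $\Pi_d=+\infty$ otherwise. Take
\[
V_d=\begin{cases}
\min\{h,\max\{h^*,\,h(T)+3+s,\,\Pi_d\}\}&\text{if }h^*<h,\\
\max\{h,\min\{h^*,\,d+s,\,\Pi_1\}\}&\text{if }h^*>h.
\end{cases}
\]
Here $\max$ and $\min$ are smoothed: for two arguments they are $\frac12(v+w\pm\varrho(v-w))$, with $\varrho$ smooth, even, convex and equal to $|\cdot|$ outside $[-1,1]$. The germs $h,h^*\ge\tau^2$ eventually have slope at least $1$, and their first $r$ derivatives are bounded by their squares. Every piece that influences $V_d$ is within a bounded distance of $V_d$, has slope at least $1$, and has derivatives bounded by a power of $V_d$. Moreover, $V_d'$ is a convex combination of these slopes. So $V_d$ is admissible.

\smallskip
\emph{Step 4: the construction.} Enumerate the nonzero differential polynomials over $\cK$, and let $P_k$ be the product of the first $k$. At the start of stage $k$ we have the data of Step 2 for $P_k$, and a function $Z_0$ whose control has a safe germ $h\in\cH\cap J$ and whose $Z_i$ eventually lie in the $I_i$. For $k=1$, choose such an $h$ and initial values in the $I_i$ at a large time.

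Choose the data for $P_{k+1}$, without decreasing $\ell$ or $m$. If its intervals are small enough, a safe control in $\cH$ for these data generates, within them, a safe germ $h^*\in J$ at the level of the present control, closer to $\cD$ than $h$. In (III) we also arrange $|h-h^*|\ge3$. We modify the control twice.

First we switch from $h$ to $h^*$ by using $V_\infty$ from a large time $T_k\ge k$ on. The new $Z_0$ is at least the function obtained by using $h^*$ from a fixed earlier time. That function eventually exceeds $y$. So $Z_0>y$ on $[T_k,+\infty)$ if $T_k$ is large.

Next we apply Step 3, at a large time $T>T_k$ after this switch is complete, to $h^*$ and an unsafe germ in $J$. Let $Z_{0,d}$ be the resulting functions, and let $\mu(d)=\sup_{t\ge T}(y-Z_{0,d})$. For $d\le d_1<\infty$ we have $y-Z_{0,d}\le y-Z_{0,d_1}\to-\infty$. So the supremum is attained and $\mu$ is continuous on $[0,\infty)$. Also $\mu(0)<0$, and $\mu(d)\to+\infty$ because $Z_{0,\infty}$ is on the lower side of $\cC_0$. Choose $d$ with $\mu(d)=0$. Then $Z_0\ge y$, with equality at some time after $T$, and the control is eventually $h^*$.

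By ($*$), each $Z_i$ eventually enters its interval for stage $k+1$, unless $G_i=\cO$ and $u_i$ stays below the required constant $b_0$. In that event the safe side is the one where $u_i$ is bounded, and $Z_0$ is at least the function obtained by setting $u_i\equiv b_0$ from time $T_k$ on. This function does not depend on $T$ and eventually exceeds $y$. For large $T$ this contradicts the contact of $Z_0$ with $y$. So stage $k+1$ can start, and we take $T_{k+1}$ beyond the contact time.

Stage $k$ changes nothing before $T_k$, so the functions stabilize to a smooth $Z\ge y$ with infinitely many contacts. By \eqref{nonzero} and ($*$), $P_k(e^Z)\neq0$ on $[T_k,T_{k+1}]$. Since $P_j$ divides $P_k$ for $j\le k$, we get $P_j(e^Z)\ne0$ on $[T_j,+\infty)$.
\end{proof}

\section{Asymptotic analysis}

We first establish a length estimate for time-dependent potentials. All statements concern large $t$, $D$ is a closed ball in a Euclidean space, and $\nabla$ acts on the space variable.

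\begin{lemma}\label{select}
Let $S$ be an $\cH$-semi-algebraic set of pairs $(t,\zeta)$ with $\zeta\in D$. Let $\Psi$ be $C^1$ near $S$, bounded on $S$, and $\cH$-semi-algebraic together with its first derivatives. Then there is an integrable $\eta\in\cH$ with $|\partial_t\Psi|\le\eta(t)(1+\|\nabla\Psi\|)$ on $S$. If $\Psi=0$ on $S$, one can achieve $|\partial_t\Psi|\le\eta(t)\|\nabla\Psi\|$.
\end{lemma}

\begin{proof}
Let $\eta(t)$ be the minimum of $1$ and the best constant at time $t$, so that $\eta\in\cH$. If $\eta\ne0$, definable choice gives $(t,\zeta(t))\in S$ at which the inequality with $\eta/2$ fails. The coordinates of $\zeta$ and the function $\Psi(t,\zeta(t))$ are bounded elements of $\cH$. From $\partial_t\Psi=\frac d{dt}\Psi(t,\zeta(t))-\langle\nabla\Psi,\dot\zeta\rangle$ we get $\eta/2\le|\frac d{dt}\Psi(t,\zeta(t))|+\|\dot\zeta\|$. So $\eta$ is integrable, and in particular $\eta<1$ eventually.
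\end{proof}

\begin{lemma}\label{length}
Let $\Phi(t,\zeta)$ be $C^1$ and $\cH$-semi-algebraic together with its first derivatives. Let $\zeta(t)\in D$ be locally Lipschitz, and put $s(t)=\|\nabla\Phi(t,\zeta(t))\|$. Suppose that
\[
\langle\nabla\Phi(t,\zeta(t)),\dot\zeta(t)\rangle\le-ks(t)^2+\eta(t)s(t)
\]
almost everywhere, where $k>0$ and $\eta\in\cH$ is positive and integrable. Then $s$ is integrable.
\end{lemma}

\begin{proof}
For $h\in\Phi(t,D)$, choose definably a point $\Gamma(t,h)$ minimizing $\|\nabla\Phi(t,\cdot)\|$ on $D\cap\{\Phi(t,\cdot)=h\}$, and call the minimum $\sigma(t,h)$. Finitely many levels from $\cH$ divide the domain of $\Gamma$ into open bands on which $\Gamma$ is $C^1$ and its coordinates are monotone in $h$. On each band, a suitable signed sum $\varphi=\sum\pm\Gamma_i$ is bounded and satisfies $\partial_h\varphi\ge\|\partial_h\Gamma\|$. Differentiating $\Phi(t,\Gamma)=h$ gives
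\begin{equation}\label{talweg}
\sigma\,\partial_h\varphi\ge1.
\end{equation}
Thus $\Psi=\varphi(t,\Phi)$ has $\|\nabla\Psi\|\ge1$. By Lemma \ref{select}, we can enlarge $\eta$ so that $|\partial_t\Psi|\le2\eta\|\nabla\Psi\|$ on each band, and so that
\begin{equation}\label{two}
|\partial_t\Phi(t,\zeta_1)-\partial_t\Phi(t,\zeta_2)|\le\eta\big(\|\nabla\Phi(t,\zeta_1)\|+\|\nabla\Phi(t,\zeta_2)\|\big)
\end{equation}
whenever $\zeta_1,\zeta_2\in D$ are on the same level.

Now put $\eta_0=6\eta/k$ and subdivide the bands so that on each of them either $\sigma>\eta_0$ or $\sigma\le\eta_0$. Denote the levels by $h_j$. Below, $\eta_1$ is a sufficiently large integrable element of $\cH$.

At almost every time with $\Phi(t,\zeta(t))=h_j(t)$, the two sides have the same derivative. Lemma \ref{select} for $\Phi-h_j$ then gives $0\le-ks^2+(\eta+\eta_1)s$. So $s$ is integrable over these times.

On a band with $\sigma>\eta_0$, the function $\psi(t)=\Psi(t,\zeta(t))$ satisfies
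\[
\dot\psi\le\|\nabla\Psi\|(3\eta-ks)\le-ks/2.
\]
On a band $h_j<h<h_{j+1}$ with $\sigma\le\eta_0$, inequality \eqref{talweg} gives $h_{j+1}-h_j=O(\eta_0)$. There we replace $\varphi$ by the bounded function $(h-h_j)/\eta_0$, and redefine $\Psi,\psi$ accordingly. At the points $\Gamma(t,h)$ we have $\|\nabla\Psi\|\le1$, hence $|\partial_t\Psi|\le2\eta_1$ by Lemma \ref{select}. Using \eqref{two} and $s^2/\eta_0\ge2s-\eta_0$, we get
\[
\dot\psi\le 2\eta_1+\eta+\frac s{\eta_0}(2\eta-ks)\le-ks+7\eta+2\eta_1.
\]

Fix a band and integrate over the components of the open set of times spent in it. Being monotone in $h$, $\varphi$ extends continuously to the two boundaries, where its values $\varphi_\pm(t)$ are bounded elements of $\cH$. On a component that starts and ends on the same boundary, the increment of $\psi$ is bounded by the variation of $\varphi_\pm$ there. The components joining different boundaries are locally finite in number and alternate in direction. Their increments therefore telescope, up to the total variation of $\varphi_\pm$. The at most two incomplete components contribute a bounded amount. So $s$ is integrable over the times spent in each band.
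\end{proof}

\begin{lemma}\label{frame}
Let $f$ and $g$ be semi-algebraic and let $x$ be a trajectory. Let $c\in\cH^n$ and $0<\epsilon\in\cH$, with $\log\epsilon=O(\log t)$. If $\xi=(x-c)/\epsilon$ is bounded, then $\dot\xi$ and $\ddot\xi$ are bounded and $\xi$ converges.
\end{lemma}

\begin{proof}
Put $\kappa=\lambda\beta$ and $\delta=\gamma/(4+4\gamma^2)$. From $B<0$ and $L>2$ we get
\begin{equation}\label{delta}
\kappa<\delta\le\tfrac18,\qquad \delta\gamma\le\tfrac14,\qquad 4\delta\le\gamma.
\end{equation}
The functions $\phi=\frac12\|\cdot\|^2-\lambda g$ and $\psi=\frac12\|\cdot\|^2+\lambda f$ are strongly convex. Their conjugates are $C^1$ and semi-algebraic, with $\nabla\phi^*=(\nabla\phi)^{-1}$ and $\nabla\psi^*=\prox_{\lambda f}$. Set
\[
c^*=\nabla\phi(c),\quad q=\frac{\nabla\phi(x)-c^*}\epsilon,\quad v=\dot\xi,\quad
\gamma_t=\gamma+\frac{2\dot\epsilon}\epsilon,\quad a_t=1+\frac{\gamma\dot\epsilon+\ddot\epsilon}\epsilon.
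\]
Then $c^*\in\cH^n$, $q$ is bounded, $\gamma_t\to\gamma$ and $a_t\to1$. System \eqref{sys} becomes
\begin{equation}\label{v}
\dot v+\gamma_tv+\nabla E_t(q)=0,
\end{equation}
where
\[
E_t(q)=\epsilon^{-2}(a_t\phi^*-\psi^*)(c^*+\epsilon q)+\epsilon^{-1}\langle\ddot c+\gamma\dot c+(1-a_t)c,q\rangle.
\]
The map $\nabla E_t$ is Lipschitz with constant $a_t/(1-\kappa)+1\le3$. If a coordinate of $\nabla E_t(0)\in\cH^n$ tended to $\pm\infty$, then by \eqref{v} the same coordinate of $v$ would tend to $\mp\infty$, contradicting the boundedness of $\xi$. So $\nabla E_t(q)$ is bounded, and then so are $v$ and $\dot v$.

Next, $q=\xi-N_t(\xi)$, where $N_t(\xi)=\lambda(\nabla g(c+\epsilon\xi)-\nabla g(c))/\epsilon$ is $\kappa$-Lipschitz in $\xi$ and vanishes at $0$. The function $g$ is $C^2$ on an open semi-algebraic set of full measure. So Lemma \ref{select} gives $\|\partial_tN_t\|\le\eta(t)$ almost everywhere on a ball containing $\xi(\cdot)$, with $\eta\in\cH$ integrable. Since $N$ is locally Lipschitz in both variables, $\|N_{t_2}-N_{t_1}\|\le\int_{t_1}^{t_2}\eta$ everywhere on that ball. Hence, almost everywhere,
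\begin{equation}\label{q}
\|\dot q-v\|\le\kappa\|v\|+\eta.
\end{equation}

Define $\Phi(t,q,v)=E_t(q+\delta v)+\frac{1-\delta\gamma}2\|v\|^2$ and $W=\nabla E_t(q+\delta v)$. Then $\nabla\Phi=(W,\delta W+(1-\delta\gamma)v)$ has norm comparable to $\|W\|+\|v\|$. Also $\|\nabla E_t(q)-W\|\le3\delta\|v\|$. Up to a term $o(1)(\|W\|^2+\|v\|^2)$ caused by $\gamma_t-\gamma$, relations \eqref{delta}--\eqref{q} give
\begin{align*}
\langle\nabla\Phi,(\dot q,\dot v)\rangle
&\le-\delta\|W\|^2-(1-\delta\gamma)(\gamma-3\delta)\|v\|^2+(\kappa+3\delta^2)\|W\|\|v\|+\eta\|W\|\\
&\le-\delta\big(\|W\|^2+\tfrac34\|v\|^2-\tfrac{11}8\|W\|\|v\|\big)+\eta\|W\|.
\end{align*}
The quadratic form in parentheses is positive definite, because $(11/8)^2<3$. By Lemma \ref{length}, $v=\dot\xi$ is integrable.
\end{proof}

We now combine this lemma with Proposition \ref{touch}.

\begin{theorem}\label{approx}
Assume \eqref{cond}, let $f$ and $g$ be semi-algebraic, and let $x$ be a bounded trajectory. For every $N\in\mathbb N$ there is a curve $c$, with all coordinates in one Hardy field, such that
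\[
\|x-c\|+\|\dot x-\dot c\|+\|\ddot x-\ddot c\|=O(t^{-N}).
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{touch} successively to $t^Nx_1,\dots,t^Nx_n$, each time over the countable Hardy field generated by $t$ and the germs already found. This gives $c_1,\dots,c_n$ in one Hardy field with
\begin{equation}\label{pin}
\limsup_{t\to+\infty}t^N(x_i-c_i)=0\qquad(1\le i\le n).
\end{equation}
Each $c_i$ is monotone and bounded along a sequence, hence bounded. One more application, to $\log(\|x-c\|+t^{-N})$, gives a field $\cH$ containing the $c_i$ and an element $\epsilon>0$ with
\[
\limsup_{t\to+\infty}\frac{\|x-c\|+t^{-N}}\epsilon=1.
\]
The germ $\epsilon$ is bounded and $\epsilon\ge t^{-N}/2$. By Lemma \ref{frame}, $\xi=(x-c)/\epsilon$ converges.

Suppose that $t^{-N}/\epsilon\to0$. Then \eqref{pin} gives $\limsup\xi_i=0$ for all $i$, so $\xi\to0$. But $\limsup\|\xi\|=1$, a contradiction. So $t^{-N}/\epsilon$ has a positive limit, and $x-c=O(t^{-N})$. Lemma \ref{frame} with the scale $t^{-N}$ gives the bounds on the derivatives.
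\end{proof}

\section{Convergence rates and their optimality}

\begin{theorem}\label{rates}
Assume that $F$ is bounded from below and that \eqref{cond} holds. Let a trajectory $x$ converge to a point $\bar x$ at which $F$ has \L{}ojasiewicz exponent $\theta\in(\frac12,1)$.
\begin{itemize}
\item[(a)] One has $\|\dot x(t)\|+\|\ddot x(t)\|=O\big(t^{-\frac1{4\theta-2}}\big)$.
\item[(b)] If $f$ and $g$ are semi-algebraic, then $\|\dot x(t)\|=O\big(t^{-\frac\theta{2\theta-1}}\big)$ and $\|\ddot x(t)\|=O\big(t^{-\frac{3\theta-1}{2\theta-1}}\big)$.
\end{itemize}
The constants may depend on the trajectory.
\end{theorem}

\begin{proof}
(a) Normalize $F(\bar x)=0$. By Lemma \ref{source}, $\dot\cE\le-k\cE^{2\theta}$ eventually, for some $k>0$. So $\cE=O(t^{-1/(2\theta-1)})$, and
\[
R(t)^2\le e^{2L}\int_t^{t+1}R^2=O(\cE(t)).
\]

(b) Put $s=\frac{1-\theta}{2\theta-1}$ and take $N\ge s+2$ in Theorem \ref{approx}. By \eqref{old}, $c-\bar x=O(t^{-s})$. In a Hardy field this implies $\dot c=O(t^{-s-1})$ and $\ddot c=O(t^{-s-2})$. The same bounds follow for $\dot x$ and $\ddot x$.
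\end{proof}

Our last theorem shows that both velocity exponents are optimal. In part (b), the convex summand makes two coordinates rotate. The rotation periodically tilts a double well in the third coordinate, which is forced to jump between the wells.

\begin{theorem}\label{example}
Let $\theta\in(\frac12,1)$ be rational and let $\beta,\gamma,\lambda>0$ satisfy \eqref{cond}. There is a coercive semi-algebraic $F:\R^3\to\R$ with a Lipschitz gradient, unique minimizer $0$ and \L{}ojasiewicz exponent $\theta$ there. It has two splittings $F=f+g$, with $f$ convex and $\nabla g$ $\beta$-Lipschitz, such that the following holds for all $(u_0,v_0)$ in a nonempty open set.

For both splittings, $\|x(t)\|$ eventually lies between two positive multiples of $t^{-\frac{1-\theta}{2\theta-1}}$. Moreover:
\begin{itemize}
\item[(a)] For the first, which is $f=0$, $g=F$,
\[
\limsup_{t\to+\infty}t^{\frac\theta{2\theta-1}}\|\dot x(t)\|>0,\qquad
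\limsup_{t\to+\infty}t^{\frac{3\theta-1}{2\theta-1}}\|\ddot x(t)\|>0.
\]
\item[(b)] For the second, $(x_1,x_2)$ winds infinitely often around the origin, and
\[
\limsup_{t\to+\infty}t^{\frac1{4\theta-2}}\|\dot x(t)\|>0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the objective.} Put $p=1/(1-\theta)>2$ and write $x=(a,z)\in\R^2\times\R$. Let $\zeta$ be an even semi-algebraic $C^2$ function, nonincreasing on $[0,+\infty)$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. For $w\in\R$ and $|b|\le1$, define
\[
P(w,b)=\tfrac1{20}\big(w^4-\tfrac32w^2-2bw\big),\qquad
U=\zeta(w)\big(P-\tfrac12w^2\big),\qquad V=U+\tfrac12w^2.
\]
For $2\le|w|\le3$ we have $P\le w^2/2$. So for $|w|\ge2$, each term of
\[
\partial_wV=\zeta\,\partial_wP+(1-\zeta)w+\zeta'(P-w^2/2)
\]
vanishes or has the sign of $w$. Consequently
\begin{equation}\label{well}
\partial_wV=\tfrac1{20}(4w^3-3w-2b)\ \text{ for }|w|\le2,\qquad |\partial_wV|\ge1\ \text{ for }|w|\ge2.
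\end{equation}
For a small $\omega\in(0,1]$, set $w=z/(\omega\|a\|^{p/2})$, $b=a_1/\|a\|$, and
\[
F_0(a,z)=\tfrac12z^2+\zeta(\|a\|)\|a\|^p\big(1+\omega^2U(w,b)\big)+\big(1-\zeta(\|a\|)\big)\|a\|^2,\qquad F_0(0,z)=\tfrac12z^2.
\]
This function is semi-algebraic and $C^1$. Since $U=0$ for $|w|\ge3$, its Hessian on $\{a\ne0\}$ is bounded uniformly in $\omega$. Hence $\nabla F_0$ is Lipschitz, uniformly in $\omega$. For small $\omega$, $F_0$ is coercive and positive away from $0$. For $0<\|a\|\le1$,
\begin{equation}\label{grad}
\nabla_aF_0=p\|a\|^{p-2}a+O(\omega^2\|a\|^{p-1}),\qquad
\partial_zF_0=\omega\|a\|^{p/2}\partial_wV(w,b).
\end{equation}
In particular $\|\nabla F_0\|\ge\|a\|^{p-1}$, and $\partial_zF_0=z$ when $|z|\ge3\omega\|a\|^{p/2}$. As $F_0=O(\|a\|^p+z^2)$, it follows that $F_0^\theta=O(\|\nabla F_0\|)$ near $0$.

\smallskip
\emph{Step 2: the splittings.} In polar coordinates $(r,\vartheta)$ for $a$, define
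\[
\chi=4\vartheta+\omega\log r,\qquad f_0(a,z)=r^2(1+\nu\sin\chi),\qquad f_0(0,z)=0.
\]
The function $r^2\sin\chi$ is $C^1$. Away from the origin, its Hessian is bounded uniformly in $\omega$ and its third derivatives are $O(1/r)$. Fix $\nu>0$, independent of $\omega$, so that $I\preceq\nabla_a^2f_0\preceq3I$. Then $f_0$ is convex.

Let $F=\mu F_0$. Take $f=0$ for the first splitting, $f=\mu f_0$ for the second, and $g=F-f$. Fix $\mu>0$, independent of $\omega$, so that $\nabla g$ is $\beta$-Lipschitz in both cases. The parameter $\omega$ is chosen last. With $d=\ddot a+\gamma\dot a$, system \eqref{sys} reads
\begin{equation}\label{az}
d+\lambda\big(\nabla_af(a+d)-\nabla_af(a)\big)=-\lambda\mu\nabla_aF_0(x),\qquad
\ddot z+\gamma\dot z=-\lambda\mu\,\partial_zF_0(x).
\end{equation}

\smallskip
\emph{Step 3: the position.} The energy $\cE$ is nonincreasing. So for sufficiently small initial data the trajectory stays in any prescribed neighborhood of $0$. It converges to the isolated critical point $0$ by Lemma \ref{source}(b).

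Monotonicity of $\nabla f$, together with \eqref{grad} and \eqref{az}, gives $\|d\|\le K_1\|a\|^{p-1}$. Put $K=2K_1/\gamma$ and take small initial data satisfying the open condition
\begin{equation}\label{cone}
\|\dot a\|<K\|a\|^{p-1}.
\end{equation}
This inequality persists. Indeed, at a first time of equality, $a\ne0$ by Gronwall's lemma, and
\[
\frac d{dt}\big(\|\dot a\|-K\|a\|^{p-1}\big)\le-K_1\|a\|^{p-1}+(p-1)K^2\|a\|^{2p-3}<0,
\]
which is impossible. Integrating \eqref{cone}, we obtain $k>0$ such that, eventually,
\begin{equation}\label{lower}
\|a(t)\|\ge kt^{-\frac1{p-2}}=kt^{-\frac{1-\theta}{2\theta-1}}.
\end{equation}
The matching upper bound is \eqref{old}. If either limit superior in (a) were zero, integration over $[t,+\infty)$, once or twice, would contradict \eqref{lower}. This proves (a).

\smallskip
\emph{Step 4: the rotation.} Consider the second splitting and put $\hat a=a+\dot a/\gamma$. Then $\gamma\dot{\hat a}=d$ and $\hat a=a+o(\|a\|)$. From now on, $r,\vartheta,\chi$ are evaluated at $\hat a$, with a continuous determination of $\vartheta$.

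Let $\mathsf M=I+\lambda\nabla_a^2f(\hat a)$, so that $I\preceq\mathsf M\preceq(1+3\lambda\mu)I$. The left side of the first equation in \eqref{az} is $(\mathsf M+o(1))d$. Hence, with $e_r=\hat a/r$,
\[
\dot{\hat a}=-\frac{\lambda\mu p}\gamma r^{p-1}\big(\mathsf M^{-1}e_r+O(\omega^2)+o(1)\big).
\]
For small $\omega$, $r$ is therefore eventually decreasing. In the orthonormal polar frame, the off-diagonal entry of $\mathsf M$ is
\[
\lambda\,\partial_r(r^{-1}\partial_\vartheta f)=4\lambda\mu\nu(\cos\chi-\omega\sin\chi).
\]
It follows that
\[
\dot\chi=\frac{\lambda\mu p}\gamma r^{p-2}\Big(\frac{16\lambda\mu\nu\cos\chi}{\det\mathsf M}+O(\omega)+o(1)\Big).
\]
Fix $\omega$ small enough. For large $t$ we then have $\dot\chi>0$ at even multiples of $\pi$, and $\dot\chi<0$ at odd multiples. So $\chi$ eventually stays in an interval of length $\pi$. Since $4\vartheta=\chi-\omega\log r$, we obtain
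\begin{equation}\label{angle}
\vartheta(t)\to+\infty,\qquad \vartheta(t_2)\ge\vartheta(t_1)-\frac\pi4\quad\text{for all large }t_1\le t_2.
\end{equation}
The angle between $a$ and $\hat a$ tends to $0$. So $a$ winds infinitely often, and $b=\cos\vartheta+o(1)$.

\smallskip
\emph{Step 5: the jumps.} Suppose that $\|\dot x\|=o(t^{-1/(4\theta-2)})$. Integrating the second equation in \eqref{az} over $[t,t+1]$ and using the Lipschitz continuity of $\nabla F_0$, we find
\[
\partial_zF_0(x(t))=O\Big(\max_{[t,t+1]}\|\dot x\|\Big)=o\big(\|a(t)\|^{p/2}\big).
\]
The last equality uses \eqref{lower} and $\frac p{2(p-2)}=\frac1{4\theta-2}$. By \eqref{well} and \eqref{grad},
\begin{equation}\label{cubic}
4w^3-3w-2\cos\vartheta\to0.
\end{equation}

For a large integer $j$, take a time interval on which $\vartheta$ goes from $2j\pi$ to $(2j+1)\pi$ and stays between these values. By \eqref{cubic}, $w>1$ at its start and $w<-1$ at its end. So it contains times $t_1<t_2$ with $w(t_1)=\frac12$ and $w(t_2)=-\frac12$. Again by \eqref{cubic},
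\[
\vartheta(t_1)=2j\pi+\frac{2\pi}3+o(1),\qquad \vartheta(t_2)=2j\pi+\frac\pi3+o(1).
\]
This contradicts \eqref{angle} and proves (b).
\end{proof}

\begin{remark}
The objective in Theorem \ref{example} satisfies all hypotheses of the convergence and rate theorems of \cite{BCL}. So $1/(4\theta-2)$ is the exact velocity exponent under those hypotheses, for every rational $\theta\in(\frac12,1)$ and all positive parameters allowed by \eqref{cond}. The example also shows that, in Theorems \ref{approx} and \ref{rates}(b), it is not enough to assume that $f+g$ is semi-algebraic.
\end{remark}

\end{document}
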